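\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{\Large A Short Proof of Papageorgiou's Log-Sobolev Criterion for Unbounded Spin Systems with non Quadratic Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real spins on the one dimensional lattice, with a nearest neighbour interaction whose second derivatives need not be bounded. A theorem of Papageorgiou states that the Gibbs measure, assumed unique, satisfies the $q$ Log-Sobolev inequality, $1<q\le2$, if the single-site conditional measures and the five-site marginals satisfy it uniformly, the $q$-th power of the gradient of the interaction has a uniformly bounded exponential moment, and the coupling is weak. We give a short self-contained proof, in which the spins are integrated out one at a time, always at the site where the derivative has the largest norm. The proof gives an explicit constant and applies, under the corresponding hypotheses, on every graph of bounded degree.
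\end{abstract}

\section{Introduction}

This paper concerns the passage of the $q$ Logarithmic Sobolev inequality (LS$_q$) from the single-site measures of an unbounded spin system to its Gibbs measure, when the interaction $V$ may have $\Vert\nabla_i\nabla_jV\Vert_\infty=\infty$. Papageorgiou \cite[Theorem 2.3]{Pa} found a criterion for this on the lattice $\Z$. Our purpose is to prove that criterion by a much shorter argument.

For weak interactions with bounded mixed derivatives the Log-Sobolev inequality is well understood: see \cite{Z2}, \cite{B-H} and \cite{Y}, the criteria of \cite{O-R} and \cite{M}, and, for $q<2$, \cite{B-Z} and \cite{I-P1}. For bilinear interactions there is a very short proof in \cite{B-B}, which depends on their special form.

After \cite{Pa}, interactions of higher order were treated on $\Z^d$ in \cite{I-P2} and \cite{K-P}, for $q=2$ and under pointwise conditions which make the phase dominate the interaction. A related criterion for the Spectral Gap inequality is given in \cite{BD}. All four papers follow the method of Zegarlinski (\cite{Z1}, \cite{Z2}, \cite{G-Z}). One integrates in turn over sublattices without internal bonds, and controls the resulting gradients by \emph{sweeping out} relations. The errors must then be summable over the lattice. In \cite{Pa} this calls for exponentially decaying estimates, which come from an infinite system of recursive inequalities and take up the longest part of the proof.

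We integrate instead over a single spin, the one in which the current function has the largest derivative in $L^q$ norm. That derivative disappears, so it is enough for the errors to be small compared with it. No spatial decay is needed, and the recursive system is replaced by one inequality for a supremum. We also centre $f$ at $(\E f^q)^{1/q}$ rather than at $\E f$. As a result one sweeping out relation does the work of the two in \cite{Pa}, including the convergence of the iteration. Tensorisation is not used.

Several ingredients come from earlier work. The telescoping of the entropy is Zegarlinski's. The idea of combining the entropy inequality with LS$_q$ for a marginal is from \cite{Pa}, and Lemma \ref{lem:der} is a variant of the covariance estimates there. Lemma \ref{lem:U} is a U-bound in the sense of \cite{H-Z}, with a maximum in place of the weighted sum of \cite{BD}. Applying such a bound to a centred function and absorbing the error is also done in \cite{Pa}, \cite{I-P2} and \cite{BD}. Cleaning one site at a time is familiar from Dobrushin's uniqueness theorem (see \cite{R-F-S}, and \cite{M-M} for optimised orders of the sites), and choosing the largest coordinate is the Gauss--Southwell rule of numerical analysis. What we add is the use of this rule to dispense with the decay estimates.

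We work in the setting of \cite{Pa}.

\textit{The Lattice and the Configuration space.} The configuration space is $\Omega=\R^{\Z}$. We write $i\sim j$ if $|i-j|=1$, and $\Lambda(k)=\{k-2,\dots,k+2\}$.

\textit{The local specification.} The phase $\phi:\R\to\R$ is measurable and locally bounded, and the interaction $V:\R^2\to\R$ is locally Lipschitz (regularity is left implicit in \cite{Pa}). For finite $\Lambda\subset\Z$ and $\omega\in\Omega$ we have the probability measure
$$\E^{\Lambda,\omega}(dx_\Lambda)=\frac{e^{-\sum_{i\in\Lambda}\phi(x_i)-U_\Lambda}\,dx_\Lambda}{Z^{\Lambda,\omega}},\qquad
U_\Lambda=\sum_{i:\,\{i,i+1\}\cap\Lambda\ne\emptyset}J_{i,i+1}V(x_i,x_{i+1}),$$
where $x_j=\omega_j$ for $j\notin\Lambda$.

\textit{The Infinite Volume Gibbs Measure.} As in \cite{Pa}, it is a standing assumption that exactly one probability measure $\nu$ solves the DLR equations $\nu\E^{\Lambda,\cdot}=\nu$ for all finite $\Lambda$. Its marginal on $\R^\Lambda$ is $\nu_\Lambda$. For any $A\subset\Z$, $\E^A$ denotes the conditional expectation under $\nu$ given the spins outside $A$. For finite $A$ this is integration against $\E^{A,\omega}$.

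\textit{The functions and the gradient.} Fix $q\in(1,2]$ and let $\Vert\cdot\Vert$ be the norm of $L^q(\nu)$. Put $\nabla_i=\partial/\partial x_i$ and $|\nabla f|^q=\sum_i|\nabla_if|^q$. A \emph{test function} is a function $f$ of finitely many spins, of class $W^{1,q}_{\rm loc}$, with $\nu|f|^q+\nu|\nabla f|^q<\infty$. The space of bounded test functions is denoted by $\B$.

\textit{The $q$ Log-Sobolev Inequality.} Let $\Ent_\mu F=\mu(F\log F)-\mu F\log\mu F$. A probability measure $\mu$ satisfies LS$_q$ with constant $c$ if $\Ent_\mu|f|^q\le c\,\mu|\nabla f|^q$ for all $f$, the gradient being taken in the variables that $\mu$ integrates.

\begin{rem}\label{rem:std}
We need two standard facts. The first is the entropy inequality, a consequence of Jensen's inequality: for bounded $F\ge0$ and $v\geq 0$,
\begin{equation}\label{eq:ent}
\mu(Fv)\le\Ent_\mu F+\mu F\,\log\mu e^{v}.
\end{equation}
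The second is that LS$_q$ with constant $c$ implies a Spectral Gap inequality (see \cite{B-Z}). We use it in the following form, for bounded $f\ge0$:
\begin{equation}\label{eq:sg}
\big\Vert f-(\mu f^q)^{1/q}\big\Vert_{L^q(\mu)}\le\gamma\,(\mu|\nabla f|^q)^{1/q},\qquad\gamma=2\Big(\frac{c}{\log2}\Big)^{1/q}.
\end{equation}
To see this, let $a\ge0$ be a median of $f$. Each of the functions $u=(f-a)_\pm$ vanishes with probability at least $\frac12$, so Jensen's inequality on $\{u>0\}$ gives $(\log2)\,\mu u^q\le\Ent_\mu u^q\le c\,\mu|\nabla u|^q$. Adding the two bounds yields $\mu|f-a|^q\le\frac{c}{\log2}\,\mu|\nabla f|^q$. Since $|(\mu f^q)^{1/q}-a|\le\Vert f-a\Vert_{L^q(\mu)}$, \eqref{eq:sg} follows.
\end{rem}

\section{The Main Result}

\textbf{Hypotheses.} The constants $c,C,\epsilon,K,J$ below are positive and do not depend on the site.

\medskip
\noindent\textbf{(H0)}: Every $\E^{\{i\},\omega}$ satisfies LS$_q$ with constant $c$.

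\medskip
\noindent\textbf{(H1)}: Every marginal $\nu_{\Lambda(k)}$ satisfies LS$_q$ with constant $C$.

\medskip
\noindent\textbf{(H2)}: $\nu\, e^{2^{q+2}\epsilon|\nabla_rV(x_i,x_{i+1})|^q}\le e^K$ for all $i$ and $r\in\{i,i+1\}$.

\medskip
\noindent\textbf{(H3)}: $|J_{i,i+1}|\le J$ for all $i$, where $J$ is so small that
$$\delta:=16\,b\,(\gamma+2)\,J<\frac16 .$$
Here $b=(\max\{K,5C\}/\epsilon)^{1/q}$, and $\gamma$ is as in \eqref{eq:sg}.

\medskip
These are the hypotheses of \cite{Pa}, with the smallness of $J$ made explicit. In \cite{Pa}, (H2) also asks for an exponential moment of $V$ itself, which we do not need.

\begin{rem}\label{rem:W}
Put $W_i=J^{-1}\nabla_iU_{\{i\}}$. This is a function of $x_{i-1},x_i,x_{i+1}$, and $|W_i|\le|\nabla_iV(x_{i-1},x_i)|+|\nabla_iV(x_i,x_{i+1})|$. By (H2) and convexity,
\begin{equation}\label{eq:W}
\nu\, e^{\epsilon|W_i|^q}\le e^K .
\end{equation}
\end{rem}

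\begin{rem}\label{rem:reg}
It makes no difference whether (H0) and (H1) are assumed for smooth compactly supported functions or for all bounded functions of class $W^{1,q}_{\rm loc}$. This follows by cutting off and mollifying, because the densities involved are locally bounded above and away from zero. Only the density of a marginal $\nu_\Lambda$ needs comment. It equals $e^{-\sum_{i\in\Lambda}\phi(x_i)}\int e^{-U_\Lambda}(Z^{\Lambda,\omega})^{-1}\nu(d\omega)$, so the lower bound is clear. For the upper bound on a cube $Q$, Morrey's inequality for $e^{-U_\Lambda/p}$, with $p>|\Lambda|$, gives
$$\sup_Q\frac{e^{-U_\Lambda}}{Z^{\Lambda,\omega}}\le{\rm const}\cdot\E^{\Lambda,\omega}\Big(1+\sum_{i\in\Lambda}|W_i|^p\Big)$$
with a constant independent of $\omega$. The right hand side is $\nu$-integrable by \eqref{eq:W}.
\end{rem}

\begin{theorem}[Papageorgiou]\label{thm:main}
Let $q\in(1,2]$ and assume (H0)--(H3). Then the unique Gibbs measure $\nu$ satisfies
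$$\nu\Big(|f|^q\log\frac{|f|^q}{\nu|f|^q}\Big)\le\frac{c}{1-6\delta}\;\nu|\nabla f|^q$$
for every test function $f$.
\end{theorem}

\begin{proof}
Replacing $f$ by $\min\{|f|,L\}$ and letting $L\to\infty$, we may assume that $0\le f\in\B$. Define
$$T_Af=(\E^A|f|^q)^{1/q},\qquad T_k=T_{\{k\}},\qquad m(f)=\max_j\Vert\nabla_jf\Vert ,$$
and note that $\Vert T_Af\Vert=\Vert f\Vert$. Applying (H0) and \eqref{eq:sg} in the variable $x_k$ and integrating with respect to $\nu$, we get
\begin{gather}
\Ent_\nu f^q-\Ent_\nu(T_kf)^q=\nu\big(\Ent_{\E^{\{k\}}}f^q\big)\le c\,\Vert\nabla_kf\Vert^q,\label{eq:step}\\
\Vert f-T_kf\Vert\le\gamma\,\Vert\nabla_kf\Vert .\label{eq:move}
\end{gather}
The effect of $T_k$ on the derivatives is described by the following sweeping out relation, proved in Section \ref{sec:sweep}.

\begin{proposition}\label{prp:sweep}
Assume (H0)--(H3). If $0\le f\in\B$ and $k\in\Z$, then $T_kf\in\B$ and
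$$\Vert\nabla_jT_kf\Vert\le
\begin{cases}
0&\text{if }j=k,\\
\Vert\nabla_jf\Vert+\delta\,m(f)&\text{if }j\sim k,\\
\Vert\nabla_jf\Vert&\text{otherwise.}
\end{cases}$$
\end{proposition}

Starting from $f_0=f$, put $m_n=m(f_n)$ and
$$f_{n+1}=T_{k_n}f_n,\qquad\text{where $k_n$ is a site with }\Vert\nabla_{k_n}f_n\Vert=m_n .$$
Let $r\in\{1,q\}$. For $0\le t\le m_n$, convexity gives $(t+\delta m_n)^r-t^r\le((1+\delta)^r-1)m_n^r\le3\delta m_n^r$. Thus, in passing from $n$ to $n+1$, the sum $\sum_j\Vert\nabla_jf_n\Vert^r$ loses $m_n^r$ at the site $k_n$, gains at most $3\delta m_n^r$ at each of its two neighbours, and gains nothing elsewhere. Since the sum stays nonnegative,
\begin{equation}\label{eq:sum}
(1-6\delta)\sum_{n\ge0}m_n^r\le\sum_j\Vert\nabla_jf\Vert^r<\infty,\qquad r\in\{1,q\}.
\end{equation}
The case $r=1$ gives the convergence of the iteration, as we show in Section \ref{sec:conv}.

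\begin{proposition}\label{prp:conv}
Under (H0)--(H3), $f_n$ converges $\nu$-almost everywhere to a constant.
\end{proposition}

As $0\le f_n\le\sup f$, it follows that $\Ent_\nu f_n^q\to0$. Summing \eqref{eq:step} along the sequence and using \eqref{eq:sum} with $r=q$, we obtain
\[\Ent_\nu f^q\le c\sum_{n\ge0}m_n^q\le\frac{c}{1-6\delta}\;\nu|\nabla f|^q.\qedhere\]
\end{proof}

\section{Proof of Proposition \ref{prp:conv}}\label{sec:conv}

By \eqref{eq:move} and \eqref{eq:sum}, $\sum_n\Vert f_{n+1}-f_n\Vert\le\gamma\sum_nm_n<\infty$. Hence $f_n$ converges almost everywhere, and boundedly, to some $f_\infty$. For every $k$ we have $\Vert f_n-T_kf_n\Vert\le\gamma m_n\to0$, so $G=1+f_\infty^q$ satisfies $\E^{\{k\}}G=G$ almost everywhere.

The rest is standard. Let $\Lambda$ be finite. The measures $\E^{\Lambda,\omega}$ are equivalent to Lebesgue measure. So for $\nu$-almost every $\omega$ and each $k\in\Lambda$, the function $x_\Lambda\mapsto G(x_\Lambda,\omega_{\Lambda^c})$ agrees Lebesgue almost everywhere with one that does not depend on $x_k$. By Fubini's theorem it is almost everywhere constant, that is, $\E^\Lambda G=G$. Therefore $\nu(G\,\E^\Lambda u)=\nu(Gu)$ for all bounded $u$, and the probability measure $G\,d\nu/\nu(G)$ solves the DLR equations. By uniqueness, $G$ is constant. \qed

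\section{Proof of Proposition \ref{prp:sweep}}\label{sec:sweep}

Call $Y$ a \emph{weight} if it is a function of the spins in some block $\Lambda(l)$, $l\in\Z$, and $\nu e^{\epsilon|Y|^q}\le e^K$. For $h\in\B$ define
$$N(h)=\sup\{\Vert hY\Vert:\ Y\text{ is a weight}\}.$$
This is finite, because $h$ is bounded and $\Vert Y\Vert^q\le K/\epsilon$ by Jensen's inequality.

\begin{lemma}\label{lem:der}
Assume (H2) and (H3). Let $A=\{k\}$ or $A=\Z\smallsetminus\Lambda(k)$, and let $f\in\B$. Then $T_Af\in\B$, and for $i\notin A$
$$\Vert\nabla_iT_Af\Vert\le\Vert\nabla_if\Vert+4J\min\{N(f),\,N(f-T_Af)\}.$$
If $i$ has no neighbour in $A$, the last term can be omitted.
\end{lemma}

\begin{proof}
Put $\overline W=W_i-\E^AW_i$. We first check the usual formula: if $F\in\B$, then $\E^AF\in\B$ and
\begin{equation}\label{eq:diff}
\nabla_i\E^AF=\E^A\nabla_iF-J\,\E^A(F\,\overline W).
\end{equation}
Take a finite set $\Delta$ containing $\Lambda(k)$, $\Lambda(i)$ and the sites on which $F$ depends. By the DLR equation at $i$, the density of $\nu_\Delta$ is $e^{-\phi(x_i)-U_{\{i\}}}\kappa$, where $\kappa>0$ does not depend on $x_i$. Hence, for integrable functions $u$ of $x_\Delta$,
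$$\E^Au=\frac{I(u)}{I(1)},\qquad I(u)=\int u\,e^{-U_{\{i\}}}\kappa\;dx_{A\cap\Delta}.$$
The functions $F$ and $\nabla_iF-JFW_i$ are in $L^1(\nu)$, and $\phi$ is locally bounded. So by Fubini's theorem $I(F)$ is locally absolutely continuous on almost every line in the direction $x_i$, with derivative $I(\nabla_iF-JFW_i)$. This applies also to $I(1)>0$, and the quotient rule gives \eqref{eq:diff}. Its right hand side is in $L^q(\nu)$, hence in $L^q_{\rm loc}$ by Remark \ref{rem:reg}. Thus $\E^AF\in\B$.

Now take $F=|f|^q$ and $g=T_Af$, and let $a$ be either $0$ or $g$. Since $\E^A(a^q\,\overline W)=0$, we may replace $F$ by $|f|^q-a^q$ in the last term of \eqref{eq:diff}. Using
$$\big||f|^q-a^q\big|\le q\,\big(|f|^{q-1}+g^{q-1}\big)\,|f-a|$$
and H\"older's inequality for $\E^A$, we find
$$|\nabla_i(g^q)|\le q\,g^{q-1}R,\qquad R=T_A(\nabla_if)+2J\,T_A\big((f-a)\overline W\big)\in L^q(\nu).$$
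Thus $|\nabla_i(g^q+\eta)^{1/q}|\le R$ for every $\eta>0$. Letting $\eta\downarrow0$ shows that $g\in\B$ and
$$\Vert\nabla_ig\Vert\le\Vert R\Vert\le\Vert\nabla_if\Vert+2J\,\Vert(f-a)\overline W\Vert .$$
The function $\E^AW_i$ depends only on the spins in $\Lambda(i)$ if $A=\{k\}$, and on those in $\Lambda(k)$ otherwise. By \eqref{eq:W} and Jensen's inequality, both $W_i$ and $\E^AW_i$ are therefore weights, and $\Vert(f-a)\overline W\Vert\le2N(f-a)$. If $i$ has no neighbour in $A$, then $\overline W=0$.
\end{proof}

The next lemma, proved in Section \ref{sec:U}, is the only place where (H1) enters.

\begin{lemma}\label{lem:U}
Assume (H1)--(H3). Then $N(h)\le2b\,\big(\Vert h\Vert+m(h)\big)$ for every $h\in\B$.
\end{lemma}

\noindent\textit{\textbf{Proof of Proposition \ref{prp:sweep}.}}
Let $h=f-T_kf$. The function $T_kf$ does not depend on $x_k$. By Lemma \ref{lem:der} it belongs to $\B$, and for $j\ne k$
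$$\Vert\nabla_jT_kf\Vert\le\Vert\nabla_jf\Vert+4JN(h),$$
where the last term is needed only if $j\sim k$. In particular $m(h)\le2m(f)+4JN(h)$. Also $\Vert h\Vert\le\gamma\,m(f)$ by \eqref{eq:move}. Lemma \ref{lem:U} now gives
$$N(h)\le2b(\gamma+2)\,m(f)+8bJ\,N(h).$$
By (H3), $8bJ\le\frac12$. Hence $4JN(h)\le16b(\gamma+2)J\,m(f)=\delta\,m(f)$. \qed

\section{Proof of Lemma \ref{lem:U}}\label{sec:U}

Let $Y$ be a weight depending on the spins in $\Lambda(k)$, and let $g=T_{\Z\smallsetminus\Lambda(k)}h$. Then $g$ is a function of the same five spins, with $\Vert g\Vert=\Vert h\Vert$ and $\Vert gY\Vert=\Vert hY\Vert$. By \eqref{eq:ent}, (H1) and Lemma \ref{lem:der},
\begin{align*}
\epsilon\,\Vert hY\Vert^q=\nu\big(g^q\,\epsilon|Y|^q\big)&\le K\Vert h\Vert^q+C\sum_{i\in\Lambda(k)}\Vert\nabla_ig\Vert^q\\
&\le K\Vert h\Vert^q+5C\big(m(h)+4JN(h)\big)^q .
\end{align*}
Taking $q$-th roots and then the supremum over $Y$, we get
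$$N(h)\le b\,\big(\Vert h\Vert+m(h)\big)+4bJ\,N(h).$$
Since $N(h)<\infty$ and $4bJ\le\frac12$, the lemma follows. \qed

\section{Conclusion}

The question of extending the criterion to $\Z^d$, $d\ge2$, is raised in \cite[Section 6]{Pa}. The proof above uses the geometry of $\Z$ only to count sites, so it gives this extension as well. On a general graph, let $U_\Lambda$ be the sum of $J_{ij}V(x_i,x_j)$ over the edges that meet $\Lambda$, each taken with a fixed orientation, and let $\Lambda(k)$ be the ball of radius two about $k$.

\begin{theorem}\label{thm:graph}
Let $q\in(1,2]$, and consider a countable graph with degrees at most $D$. Suppose that the Gibbs measure $\nu$ exists and is unique, that (H0) and (H1) hold, and that (H2) holds on every edge. If $|J_{ij}|\le J$, with $J$ sufficiently small in terms of $q,c,C,\epsilon,K$ and $D$, then $\nu$ satisfies LS$_q$ with constant $2c$ for all test functions.
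\end{theorem}

\begin{proof}
Three numbers change. The function $W_i$ is a sum of at most $D$ terms, so \eqref{eq:W} holds with $(2/D)^q\epsilon$ in place of $\epsilon$, and we use this value in the definitions of a weight and of $b$. A ball $\Lambda(k)$ has at most $D^2+1$ sites, so $5C$ becomes $(D^2+1)C$ in Section \ref{sec:U} and in $b$. A site has at most $D$ neighbours, so $6\delta$ becomes $3D\delta$ in \eqref{eq:sum}. If $3D\delta\le\frac12$, the same proof gives the constant $c/(1-3D\delta)\le2c$.
\end{proof}

It is also announced in \cite[Section 6]{Pa}, without proof, that (H1) follows from the other hypotheses. We neither use nor prove that statement.

\end{document}
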